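# Labelling at the information-theoretic limit in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud of points has a label, in the sense of Lyons and Perez Arribas, when it nearly satisfies a relation that background noise rarely satisfies. We study polynomial relations of growing degree in a fixed number of variables. With $D$ features, any $D-1$ points have a label, so only larger labelled clouds carry information. We prove that a linear-time algorithm reaches this limit at every fixed signal-to-noise ratio, however small. It discards all but $\varepsilon D$ noise points, and it retains all but $(1+\varepsilon)D$ points of every labelled cloud. A hypersurface hidden in noise can be recovered exactly from $(2+\varepsilon)D$ points in general position in polynomial time, and from $(1+\varepsilon)D$ such points in quasi-polynomial time.

The main step uses pluripotential theory. We show that every label splits into local labels from a finite list that does not depend on the degree, and that their dimensions add up to at most $(1+\varepsilon)D$.

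## 1 Introduction

Lyons and Perez Arribas (2018) proposed to describe a dataset by the nonlinear relations that unreasonably many of its points satisfy. They asked how far these relations can be identified under heavy background noise. They bounded the probability that a whole sample of noise has a label, and tested a randomised search on planar conics.

The objective of this paper is to answer their question for polynomial feature maps. We determine how many points a label needs in order to be detected, and we show that efficient algorithms need asymptotically no more.

### 1.1 Labelling

Let $\mathcal X=[0,1]^n$, and let $\mathcal P_k$ be the space of real polynomials in $n$ variables of degree at most $k$. Its dimension is $D=D_k=\binom{n+k}{n}$, and $\Phi_k$ denotes the feature map given by its monomials. The background noise $\mu$ is a probability measure on $\mathcal X$ with density between $1/B$ and $B$. Nothing else about $\mu$ needs to be known.

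**Definition 1.** Let $0<\delta<1$. A finite set $\mathcal C\subset\mathcal X$ is *$\delta$-labelled* if there are $f\in\mathcal P_k$ and an interval $I$ such that $\mu(f^{-1}(I))<\delta$ and each point of $\mathcal C$ is within distance $\delta/k$ of a point of $f^{-1}(I)$.

This includes every cloud with a $(\mu,\delta)$-label in the sense of Lyons and Perez Arribas. It also includes slightly displaced samples from any hypersurface of degree $k$, however singular.

The dataset is $\mathcal A=\mathcal S\cup\mathcal N$, with $|\mathcal A|\le\Lambda D$. The *signal* $\mathcal S$ is an arbitrary fixed set, and the *noise* $\mathcal N$ consists of independent samples from $\mu$. The numbers $n$, $B$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$ are fixed, implied constants may depend on them, and $k$ is large. Running times count exact operations on real numbers, and locating a point in a regular grid has unit cost. We prove three results.

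* **Separation (Theorem 9).** There is $\delta>0$, independent of $k$, and an algorithm that selects a subset of $\mathcal A$ in time $O(D)$. With high probability the subset contains at most $\varepsilon D$ noise points. It always contains all but $(1+\varepsilon)D$ points of every $\delta$-labelled subset of $\mathcal A$. The number of labels is unrestricted.
* **Detection (Corollary 10).** Labelled clouds with $(1+\varepsilon)D$ points can be detected in linear time. Clouds with $D-1$ points cannot in general be detected by any method.
* **Recovery (Theorems 12 and 14).** If $\mathcal S$ lies in general position on a hypersurface of degree $k$, its equation can be computed in time $O(D^3)$ when $|\mathcal S|\ge(2+\varepsilon)D$. It can be computed in time $\exp((\log D)^{O(1)})$ when $|\mathcal S|\ge(1+\varepsilon)D$.

### 1.2 Consensus and list decoding

The search of Lyons and Perez Arribas is related to random sample consensus (Fischler and Bolles, 1981). If a fraction $\alpha$ of the data is signal, drawing $D-1$ signal points takes on the order of $\alpha^{-(D-1)}$ trials or more. The polynomial-time method of Hardt and Moitra (2013) finds a hyperplane in the feature space when $\alpha>1-1/D$.

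For exact data one can use interpolation (Ar et al., 1998; Guruswami and Sudan, 1999). By Bézout's theorem, this finds an irreducible plane curve of degree $k$ that contains more than about $k\sqrt N\approx\sqrt{2DN}$ of $N$ points. It therefore needs $N$ of order $D/\alpha^2$. The same order is conjectured to be necessary for efficient noiseless regression with Gaussian features and oblivious outliers (Diakonikolas et al., 2025). Our results reach $N\sim D/\alpha$.

Brakensiek et al. (2026) and Jeronimo (2026) have recently passed the square-root barrier for Reed–Solomon codes and reached capacity. They allow adversarial errors, but their relations are graphs of univariate polynomials and agreement must be exact. With approximate agreement, even graphs may admit superpolynomially many distinct solutions (Arora and Khot, 2003). This is why our first algorithm returns the labelled points rather than a list of labels.

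Robust polynomial regression (Kane et al., 2017; Arora et al., 2024) assumes that outliers are a minority. Work on estimating and testing varieties (González-Sanz et al., 2025; Lerario et al., 2025) concerns data that mostly come from the variety. Local tests against uniform noise were used by Arias-Castro et al. (2006) to detect smooth filaments. We know of no earlier subexponential algorithm that reaches the threshold $D$ for implicit curves or hypersurfaces.

### 1.3 Outline of paper

In Section 2 we split a label into local labels. Section 3 presents the algorithm. Section 4 bounds its false discoveries and its omissions. In Section 5 we recover the equation of a hidden hypersurface.

## 2 Local labels

We dilate $\mathcal X$ to $[0,m]^n$, for an integer $m$ chosen later, and cut it into $m^n$ unit cubes called *windows*. Each window $W$ is a translate of $Q=[0,1]^n$. Its *core* $W_0$ is the corresponding translate of $Q_0=[\tau,1-\tau]^n$, where $0<\tau\le1/(4n)$. Thus a core has volume at least $1/2$. We also fix $\kappa\in(0,1/4)$.

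**Definition 2 (Local label).** A *model* is a linear space $E$ of real functions on a core that are constant on the cells, or *pixels*, of a finite grid. A *local label* of $E$ is a subset of the core of volume at most $2\kappa$ that has one of two forms:

* a slab $\{|h|\le1\}$ with $h\in E$, whose *cost* is $\dim E$;
* a half-space $\{h\le1\}$ with $h\in E$, whose *cost* is $\frac12\dim E$.

We will count local dimensions by the trace of a concentration operator, as in Landau (1967). The link between this trace and Monge–Ampère mass is known from Lindholm (2001) and Berman (2004), and Bandtlow and Nivoche (2020) used it to study Kolmogorov widths. Berman and Ortega-Cerdà (2018) and Huang (2026) describe the local degrees of freedom of $\mathcal P_k$ for a given norm.

In labelling no norm is given, and a label may vary in size by a factor exponential in $k$ across $\mathcal X$. We take the weight from the unknown label itself, and show that finitely many local weights suffice.

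### 2.1 Two estimates for plurisubharmonic functions

Let $p\ne0$ be a real polynomial of degree at most $mL$. Then $u=L^{-1}\log|p|$ is plurisubharmonic on $\mathbb C^n$, and $u(z)\le m\log(1+|z|)+O(1)$. Put
$$u_r(z)=\sup\{u(z+\xi):|\xi_1|,\dots,|\xi_n|\le r\}.$$
The following lemma is in the spirit of Donnelly and Fefferman (1988).

**Lemma 3.** *For all $r,t>0$, with $C_n$ depending only on $n$,*
$$\operatorname{vol}\{x\in[0,m]^n:u_r(x)>u(x)+t\}\le C_nm^nr/t.$$

*Proof.* Let $v\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $v(z)\le m\log(1+|z|)+O(1)$. We first show that
$$\operatorname{vol}\Big\{x\in\mathbb R:\sup_{|\xi|\le r}v(x+\xi)>v(x)+t\Big\}\le Cmr/t.\tag{1}$$
By scaling we may take $r=1$. The Riesz–Hadamard representation gives a positive measure $\nu$ of mass at most $m$ such that
$$v(x+\xi)-v(x)=\int\log\Big|1+\frac{\xi}{x-\zeta}\Big|\,d\nu(\zeta)$$
whenever $v(x)$ is finite, hence for almost every real $x$. Put $y=x-\operatorname{Re}\zeta$ and $b=1+|\operatorname{Im}\zeta|$. For $|\xi|\le1$ we claim that
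$$\log\Big|1+\frac{\xi}{x-\zeta}\Big|\le\frac{y\operatorname{Re}\xi}{y^2+b^2}+\frac{7b}{y^2+b^2}+\log^+\frac1{|y|}.\tag{2}$$

If $|x-\zeta|\le1$, the left side is at most $\log2+\log^+(1/|y|)$, while the first two terms on the right sum to at least $-\frac12+\frac{14}5$. If $|x-\zeta|>1$, then $|y+ib|\le2|x-\zeta|$. Comparing both fractions below with $1/(y+ib)$ gives
$$\Big|\frac1{x-\zeta}-\frac{y}{y^2+b^2}\Big|\le\frac{5b}{y^2+b^2},$$
and (2) follows from $\log|1+w|\le\operatorname{Re}w+|w|^2/2$.

Integrate (2) against $\nu$. The last two terms give functions of $x$ with $L^1$ norm $O(m)$. The first gives $\operatorname{Re}\xi$ times the Hilbert transform of $\int b/(y^2+b^2)\,d\nu$. Markov's inequality and the weak $(1,1)$ inequality for the Hilbert transform now give (1).

Let $v_j$ be the supremum of $u$ over displacements of size at most $r$ in each of the first $j$ coordinates. These functions are plurisubharmonic and obey the same growth bound as $u$, with $v_0=u$ and $v_n=u_r$. Apply (1) with $t/n$ to $v_{j-1}$ in the $j$th variable, integrate over the other variables, and sum over $j$. ∎

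Write $\Psi''$ for the complex Hessian $(\partial^2\Psi/\partial z_j\partial\bar z_l)$. We will use the standard bound on total Monge–Ampère mass.

**Lemma 4 (see Klimek, 1991, Section 5.6).** *If $\Psi$ is smooth and plurisubharmonic on $\mathbb C^n$, and $\Psi(z)\le c\log(1+|z|)+O(1)$, then*
$$\int_{\mathbb C^n}\det\Psi''\le\frac{(\pi c/2)^n}{n!}.$$

### 2.2 A finite list of models

In the next proposition it is essential that $J$ does not depend on $L$, and that the models do not depend on $m$ or $p$.

**Proposition 5.** *Given $\eta>0$, $\tau$ and $\kappa$, there is $J$ such that for every sufficiently large integer $L$ there are $\Gamma\ge1$ and a list of at most $J$ models with the following property.*

*Let $m\ge1$, and let $p\neq0$ be a real polynomial of degree at most $mL$. To all but $\kappa m^n$ windows $W$ one can assign a model $E_W$ from the list, an element $h\in E_W$ and a positive function $\omega$ on $W_0$, such that*

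1. *$|\omega p-h|\le1$ on $W_0$;*
2. *$\operatorname{vol}\{x\in W_0:|\omega p|\le4\}\le\kappa$;*
3. *$\sup_{W_0}\omega\cdot\sup_W|\nabla p|\le\Gamma$;*
4. *$\sum_W\dim E_W\le(1+\eta)(mL)^n/n!$.*

*Proof.* Choose $\sigma\in(0,1)$ with $\frac{1+\sigma}{1-\sigma}(1+24n\sigma)^n\le1+\eta$. Put
$$\Omega_0=(0,1)^n+i(-1,1)^n,\qquad\Omega=(-1,2)^n+i(-2,2)^n.$$
Fix a smooth function $\beta:\mathbb C^n\to[0,1]$, invariant under conjugation, that vanishes on $Q_0$ and equals $1$ outside $\Omega_0$. Choose $\theta>0$ with $\|5\theta\beta''\|\le\sigma$ everywhere.

*Step 1: finitely many weights.* Put $t_0=8C_n/\kappa$ and $\rho=\min(1,\theta\kappa^2/(2C_n))$. Call a window $W$ *regular* if

* it contains a point $x_W$ with $u_4(x_W)\le u(x_W)+t_0$, and
* $\operatorname{vol}\{x\in W:u_\rho(x)>u(x)+\theta\}\le\kappa$.

By Lemma 3, all but $\kappa m^n$ windows are regular.

Let $\phi$ be the convolution of $u$ with a fixed smooth probability density that depends only on $|z_1|,\dots,|z_n|$ and is supported in the polydisc of radius $\rho$. Then $\phi$ is smooth, plurisubharmonic and invariant under conjugation, and $u\le\phi\le u_\rho$.

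Translate a regular window $W$ to $Q$, and put $\psi_W=\phi-u(x_W)$ on $\overline\Omega$. On the polydisc of radius $4$ about $x_W$, the function $u-u(x_W)$ is at most $t_0$ and has nonnegative mean. Its absolute value therefore has mean at most $2t_0$. The set $\overline\Omega$ lies in the concentric polydisc of radius $3$. Hence the functions $\psi_W$ are bounded in $C^3(\overline\Omega)$, uniformly in $L$, $m$, $p$ and $W$.

By the Arzelà–Ascoli theorem we can select finitely many of these functions, say $J$, so that every $\psi_W$ has a selected $\psi$ with
$$|\psi-\psi_W|\le\theta,\qquad\|\psi''-\psi_W''\|\le\sigma\quad\text{on }\Omega.\tag{3}$$

*Step 2: the space attached to a weight.* Fix a selected $\psi$, and put $w=\psi+5\theta\beta$ and $H=\psi''+2\sigma\,\mathrm{Id}$. Let $\mathcal H$ be the Hilbert space of holomorphic functions on $\Omega$ with norm $\|g\|^2=\int_\Omega|g|^2e^{-2Lw}$.

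We recall the local Bergman kernel estimate (Berman, 2004). Since $H-w''\succeq\sigma\,\mathrm{Id}$, Taylor's formula gives $r_0\in(0,1)$ such that
$$w(z+\zeta)\le w(z)+\operatorname{Re}q_z(\zeta)+\sum_{j,l}H_{jl}(z)\zeta_j\bar\zeta_l\qquad(z\in\Omega_0,\ |\zeta|\le r_0).$$
Here $q_z$ is a holomorphic polynomial with $q_z(0)=0$. The Hermitian form is constant on each circle $\{e^{is}\zeta\}$. Applying the sub-mean inequality to $|g(z+\zeta)e^{-Lq_z(\zeta)}|^2$ on these circles gives
$$\|g\|^2\ge|g(z)|^2e^{-2Lw(z)}\int_{|\zeta|\le r_0}e^{-2L\sum H_{jl}\zeta_j\bar\zeta_l}.$$
The integral over all of $\mathbb C^n$ equals $(\pi/2L)^n/\det H$, and $H\succeq2\sigma\,\mathrm{Id}$. Thus, for large $L$,
$$|g(z)|^2e^{-2Lw(z)}\le(1+\sigma)(2L/\pi)^n\det H(z)\,\|g\|^2\qquad(z\in\Omega_0).\tag{4}$$

Define an operator $\mathsf T$ on $\mathcal H$ by $\langle\mathsf Tg,g\rangle=\int_{\Omega_0}|g|^2e^{-2Lw}$, so that $0\le\mathsf T\le1$. For an orthonormal basis $(e_i)$ we have $\sum_i|e_i(z)|^2=\sup_{\|g\|=1}|g(z)|^2$, so (4) bounds the trace of $\mathsf T$. Let $F$ be the span of the eigenvectors with eigenvalue at least $1-\sigma$, and let $\Pi$ be the orthogonal projection onto $F$. Then
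$$\dim_{\mathbb C}F\le\frac{1+\sigma}{1-\sigma}\Big(\frac{2L}\pi\Big)^n\int_{\Omega_0}\det H,\qquad\sigma\|g-\Pi g\|^2\le\int_{\Omega\setminus\Omega_0}|g|^2e^{-2Lw}.\tag{5}$$

The involution $g(z)\mapsto\overline{g(\bar z)}$ commutes with $\mathsf T$, and hence with $\Pi$. Its fixed points in $F$ form a real space $F_{\mathbb R}$ of dimension $\dim_{\mathbb C}F$.

*Step 3: approximation.* Let $W$ be regular, with $\psi$ as in (3). Put
$$g=e^{-Lu(x_W)}p,\qquad\omega=e^{-Lu(x_W)}e^{-L(\psi-3\theta)}.$$
We have $|g|\le e^{L(\psi+\theta)}$ on $\Omega$, so $|g|e^{-Lw}\le e^{-4\theta L}$ outside $\Omega_0$. Since $w=\psi$ on $Q_0$, (4) and (5) give, for large $L$,
$$\big|\omega p-e^{-L(\psi-3\theta)}\Pi g\big|\le O(L^{n/2})e^{-\theta L}\le\tfrac12\quad\text{on }Q_0.$$
Moreover $\Pi g\in F_{\mathbb R}$.

Cauchy's estimates bound $\nabla g$ on $Q$ in terms of $L$ and the selected weights. This proves property 3. It also lets us fix a grid, independent of $m$, $p$ and $W$, on whose pixels $\omega p$ varies by at most $1/2$.

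Define the model attached to $\psi$ by evaluating the functions in $e^{-L(\psi-3\theta)}F_{\mathbb R}$ at the centres of the pixels. Property 1 follows.

If $|\omega p|\le4$ at a point of $Q_0$, then (3) gives
$$u\le\phi-2\theta+L^{-1}\log4<u_\rho-\theta$$
at that point. Property 2 now follows from regularity.

*Step 4: total dimension.* Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ on $[0,m]+i[-1,1]$, and supported in $[-1,m+1]+i[-2,2]$. Put
$$G(z)=\sum_{j=1}^n\frac2\pi\int_{\mathbb C}\log|z_j-\zeta|\,\chi(\zeta)\,d^2\zeta.$$
This function is smooth and plurisubharmonic, and $G(z)\le8nm\log(1+|z|)+O(1)$. The translates of $\Omega_0$ attached to the windows are disjoint, and $G''=\mathrm{Id}$ on all of them.

By (3), $\det H\le\det(\phi+3\sigma G)''$ on the translate attached to a regular window. Lemma 4 and (5) therefore give
$$\sum_W\dim E_W\le\frac{1+\sigma}{1-\sigma}\Big(\frac{2L}\pi\Big)^n\frac{\big(\pi m(1+24n\sigma)/2\big)^n}{n!}\le(1+\eta)\frac{(mL)^n}{n!}.\qquad∎$$

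### 2.3 Splitting a label

A set $\{c_1\le f\le c_2\}$ may follow the hypersurface $f=c_1$ in some places and $f=c_2$ in others. Treating them separately would double the total dimension. The half-spaces in Definition 2 avoid this loss.

**Proposition 6.** *For each $L$ as in Proposition 5 there is $\delta>0$ with the following property. Let $m=\lceil k/L\rceil$, and let $\mathcal C$ be $\delta$-labelled. In all but $3\kappa m^n$ windows, $\mathcal C\cap W_0$ lies in a local label of a listed model, and the costs of these local labels sum to at most $(1+\eta)(mL)^n/n!$.*

*Proof.* Choose $\delta\le\min(\tau,1/\Gamma)$ so that
$$\delta':=B\delta/\kappa<\min\big(\kappa,(2\Gamma\sqrt n)^{-n}\big).$$
We may assume that $\mathcal C\neq\varnothing$ and $I=[c_1,c_2]$. Then $f$ is not constant. Work in the dilated coordinates, and put $p_1=f-c_1$, $p_2=c_2-f$ and $t=c_2-c_1$.

Apply Proposition 5 to $p_1$ and $p_2$. In all but $3\kappa m^n$ windows we obtain $E_i,h_i,\omega_i$ for both $i$, and also $\operatorname{vol}(W\cap f^{-1}(I))\le\delta'$. Fix such a window. By property 4, it suffices to find a local label of cost at most $\frac12(\dim E_1+\dim E_2)$.

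Each point of $\mathcal C\cap W_0$ is within $\delta m/k\le\delta$ of a point of $W\cap f^{-1}(I)$. Property 3 gives
$$-1\le\omega_ip_i\le1+t\omega_i\quad\text{on }\mathcal C\cap W_0.\tag{6}$$

Suppose first that $t\sup\omega_i\le1$ for both $i$. Then
$$\mathcal C\cap W_0\subset\{|h_i|\le3\}\subset\{|\omega_ip_i|\le4\}.$$
Both slabs are local labels by property 2, and we take the cheaper one.

Otherwise property 3 gives $|\nabla f|<\Gamma t$ on $W$. If $f$ took the value $(c_1+c_2)/2$ in $W$, then $W\cap f^{-1}(I)$ would contain a cube of side $1/(2\Gamma\sqrt n)$, contrary to the choice of $\delta'$. By symmetry we may assume $f>(c_1+c_2)/2$ on $W$. Then $f^{-1}(I)$ coincides with $\{p_2\ge0\}$ in $W$. By (6),
$$\mathcal C\cap W_0\subset\{h_2\ge-2\}\subset\{p_2\ge0\}\cup\{|\omega_2p_2|\le4\}.$$
The half-space $\{h_2\ge-2\}$ has volume at most $\delta'+\kappa\le2\kappa$, and its cost is $\frac12\dim E_2$. ∎

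## 3 Extracting labelled points from data

A local label that contains many signal points can often be adjusted to pass through some noise points too. We therefore cannot retain every point of every well-populated local label. Instead we score sets of points and charge a fixed price for each point retained.

Fix $\eta\in(0,1/2)$, integers $s_0,M,K\ge2$, and a list of models for each window. Put $A=K^{2M}$. A set of $s$ points in a core, with $s_0\le s\le Ms_0$, is *surprising* if it lies in a local label of cost at most $(1-\eta)s$.

For a finite subset $T$ of a core, let $P_s(T)$ be the probability that $T$ becomes surprising when $s-|T|$ independent uniform points of the core are added. Put $P_s(T)=0$ if $|T|>s$. Define
$$Y(T)=1+\sum_{s=s_0}^{Ms_0}A^sP_s(T),\qquad Z(T)=\min_{T'\subset T}A^{|T\setminus T'|}\,Y(T').$$
The score $Y$ is a supermartingale under the addition of uniform points. Passing to $Z$ limits the influence of any single point.

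> **Algorithm 1 (Sieve).**
> 1. Retain every point outside the cores, and every point of a core that contains more than $Ms_0$ data points.
> 2. In each other core, let $U$ denote the points not yet retained. While some $T\subset U$ has $Z(T)\ge A^{s_0}$, retain a subset $T\subset U$ that maximises $Z(T)K^{-|T|}$, and remove it from $U$.
> 3. Return the set $\mathcal R$ of retained points.

## 4 Analysis of false discoveries

### 4.1 False local labels

We first show that noise is rarely surprising. The proof combines the symmetrisation of Vapnik and Chervonenkis (1971) with the sampling argument of Clarkson and Shor (1989). We use the upper bound theorem (McMullen, 1970) in the following form: an intersection of at most $N$ half-spaces in $\mathbb R^d$ has at most $2\sum_{i\le d/2}\binom Ni$ vertices.

**Lemma 7.** *Fix a model $E$ and one of the two forms of local label, with cost $r\le s$. The probability that $s$ independent uniform points of the core lie in a local label of this form is at most $C_0^s(4\kappa)^{s-r}$, where $C_0$ is an absolute constant.*

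*Proof.* Let $d=\dim E$, which we may assume is positive. Extend the sample to $X_1,\dots,X_N$, where $N=s+\lfloor s/(4\kappa)\rfloor$. Then $s/(4\kappa)\le N\le2s/(4\kappa)$ and $N\ge2s\ge d$.

We count the sets of at most $3s$ indices cut out by sets of the given form. Shrinking $h$ slightly, we may assume that $|h(X_i)|\neq1$ for all $i$.

For slabs, the index set is determined by a cell of the arrangement of the hyperplanes $h(X_i)=\pm1$ in $E$. There are at most $\sum_{i\le d}\binom{2N}i$ cells.

For half-spaces, perturb the evaluation functionals so that the hyperplanes $h(X_i)=1$ are in general position. No index set is lost. Each relevant cell has a vertex at which at most $3s$ indices satisfy $h(X_i)<1$, and each vertex belongs to $2^d$ cells. Select each index independently with probability $1/2$. With probability at least $2^{-d-3s}$, such a vertex is a vertex of the polyhedron
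$$\{h:h(X_i)\ge1\text{ for all selected }i\}.$$
The count is therefore at most $2^{2d+3s+1}\sum_{i\le d/2}\binom Ni$.

Since $\sum_{i\le r}\binom Ni\le(eN/r)^r\le e^s(N/s)^r$, both counts are at most $C^s(4\kappa)^{-r}$.

Suppose that $X_1,\dots,X_s$ lie in a local label. A uniform point lies in it with probability at most $4\kappa$. So with conditional probability at least $1/2$, it contains at most $2s$ of the other points, and then $\{1,\dots,s\}$ lies in one of the sets counted above. By exchangeability, this last event has probability at most $C^s(4\kappa)^{-r}(3s/N)^s$. The lemma follows because $s/N\le4\kappa$. ∎

### 4.2 Errors of the sieve

**Proposition 8.** *Given $\eta$, $\Lambda$ and $B$, one can choose $\tau$ (a power of $1/2$), $M$, $K$ and $\kappa$ so that the following holds. Suppose that $s_0\ge6$, that $\eta D/2\le m^ns_0\le2\eta D$, and that each window has at most $2^{s_0}$ models, chosen independently of the noise.*

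1. *With probability at least $1-2e^{-2\Lambda D}$, Algorithm 1 retains at most $2\eta D$ noise points.*
2. *Let $\mathcal C\subset\mathcal A$. If, in all but $3\kappa m^n$ windows, $\mathcal C\cap W_0$ lies in a local label of cost $r_W$, then*
$$|\mathcal C\setminus\mathcal R|\le\frac1{1-\eta}\sum_Wr_W+6\eta D.$$

*Proof.* We choose the constants in order. Take $M$ large and $\tau$ small so that $\pi_0=B\big(2\Lambda/(\eta M)+2n\tau\big)$ satisfies $2^{1+\Lambda}\pi_0^\eta\le e^{-2\Lambda}$. Next take $K$ with
$$(3M+1)^\Lambda(B^2/K)^\eta\le e^{-2\Lambda}.$$
Finally take $\kappa\le1/(3M)$ with $4C_0(4\kappa)^\eta\le1/(2A)$.

By Lemma 7,
$$P_s(\varnothing)\le2^{s_0+1}C_0^s(4\kappa)^{\eta s}\le(2A)^{-s}.$$
Hence $Y(\varnothing)\le2$ and $1\le Z(T)\le2A^{|T|}$. A set chosen in step 2 has $Z(T)\ge A^{s_0}K^{-Ms_0}=A^{s_0/2}$, so $|T|\ge s_0/2-1\ge s_0/3$. Step 2 therefore stops after at most $3M$ rounds in each core.

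*Noise retained in step 1.* At most $2\Lambda m^n/(\eta M)$ cores contain more than $Ms_0$ points. Any fixed collection of at most that many cores, together with the complement of all the cores, has $\mu$-measure at most $\pi_0$. There are at most $2^{m^n}\le2^D$ collections. So step 1 retains more than $\eta D$ noise points with probability at most $2^D2^{\Lambda D}\pi_0^{\eta D}\le e^{-2\Lambda D}$.

*Noise retained in step 2.* Let $S$ be a fixed finite subset of a core, and let $X$ consist of independent uniform points of that core. The definition of $P_s$ gives $\mathbb E\,Y(S\cup X)\le Y(S)$. If $S'$ attains the minimum in $Z(S)$, it follows that
$$\mathbb E\,Z(S\cup X)\le A^{|S\setminus S'|}\,\mathbb E\,Y(S'\cup X)\le Z(S).\tag{7}$$
On the other hand, maximality implies that each set $T$ chosen in step 2 satisfies
$$Z(T)\ge K^{|T\cap\mathcal N|}Z(T\cap\mathcal S).\tag{8}$$

Condition on the core, if any, in which each noise point falls. The noise points remain independent, with densities at most $B^2$ relative to the uniform laws on their cores.

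Record the outcome of step 2 by giving each data index the round in which it was retained, or $0$ if there is none. There are at most $(3M+1)^{\Lambda D}$ possible records. A fixed record specifies disjoint sets $T$. By (7) and Markov's inequality, each satisfies (8) with probability at most $(B^2/K)^{|T\cap\mathcal N|}$, and these events are independent. Thus step 2 retains more than $\eta D$ noise points with probability at most
$$(3M+1)^{\Lambda D}(B^2/K)^{\eta D}\le e^{-2\Lambda D}.$$
This proves the first assertion.

*Omitted points.* Let $U_W=(\mathcal C\setminus\mathcal R)\cap W_0$, so that $|U_W|\le Ms_0$. Suppose that $W$ is not exceptional and that $|U_W|\ge r_W/(1-\eta)+2s_0$. For every $T'\subset U_W$, either $|U_W\setminus T'|\ge s_0$, or $T'$ is surprising and $Y(T')\ge A^{s_0}$. Hence $Z(U_W)\ge A^{s_0}$, and step 2 would not have stopped.

Summing over all windows,
$$|\mathcal C\setminus\mathcal R|\le\frac{\sum_Wr_W}{1-\eta}+(2+3\kappa M)m^ns_0\le\frac{\sum_Wr_W}{1-\eta}+6\eta D.\qquad∎$$

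### 4.3 The threshold

We can now prove the main theorem.

**Theorem 9.** *For all $n,B,\Lambda,\varepsilon$ there are $\delta>0$ and a deterministic algorithm with the following properties for all large $k$. Given $k$ and $\mathcal A$, it returns a set $\mathcal R\subset\mathcal A$ in time $O(D)$.*

1. *With probability at least $1-e^{-D}$, we have $|\mathcal R\cap\mathcal N|\le\varepsilon D$.*
2. *For every input, every $\delta$-labelled $\mathcal C\subset\mathcal A$ satisfies $|\mathcal C\setminus\mathcal R|\le(1+\varepsilon)D$.*

*Proof.* Choose $\eta$ with $\frac{1+\eta}{1-\eta}+6\eta<1+\varepsilon$. Take $\tau,M,K,\kappa$ from Proposition 8, and then $J$ from Proposition 5. Fix $L$ so large that Proposition 5 applies and
$$s_0=\lfloor\eta L^n/n!\rfloor\ge\max(6,\log_2J).$$
Take $\delta$ from Proposition 6. None of these choices depends on $k$.

Put $m=\lceil k/L\rceil$, and run Algorithm 1 with the same list of models in every window. As $k\to\infty$ we have $(mL)^n/n!\sim D$, so the hypotheses of Proposition 8 hold for large $k$. Its first assertion gives part 1. Its second assertion, together with Proposition 6, gives part 2.

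Step 2 examines at most $Ms_0$ points in each core, and depends only on the pixels containing them. It is therefore given by a finite table that does not depend on $k$. The total time is $O(|\mathcal A|+m^n)=O(D)$. ∎

**Corollary 10.** *There are $\delta>0$ and a test running in time $O(D)$ such that the following holds for large $k$ and datasets of size at most $\Lambda D$. The test accepts every dataset that contains a $\delta$-labelled set of at least $(1+\varepsilon)D$ points. It accepts pure noise with probability at most $e^{-D}$.*

*Proof.* Apply Theorem 9 with $\varepsilon/3$, and accept if $|\mathcal R|>\varepsilon D/3$. ∎

**Remark.** The constant $1$ is optimal in both statements, whatever the running time. Any $D-1$ points lie in the zero set of a nonzero element of $\mathcal P_k$, and so are $\delta$-labelled for every $\delta$. In particular this holds for any $D-1$ points of pure noise, and for any $D-1$ points that a procedure discards. Note also that a rejection in Corollary 10 certifies that no labelled set of $(1+\varepsilon)D$ points exists.

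## 5 Recovering the label

In this section $\mathcal S\subset\{f=0\}$ for some nonzero $f\in\mathcal P_k$. We assume that $\mathcal S$ is in *general position*, meaning that $\Phi_k$ maps any $D-1$ of its points to linearly independent vectors. This holds almost surely if $f$ is irreducible of degree $k$, $n\ge2$, and the signal is drawn independently from any density on $\{f=0,\nabla f\ne0\}$. Recovery of $f$ is always up to a scalar.

### 5.1 Recovery in polynomial time

A few remaining noise points can be removed by the error-locator argument of Welch and Berlekamp (1986).

**Lemma 11.** *Almost surely, $f$ can be computed in time $O(|\mathcal R|^3)$ from any $\mathcal R\subset\mathcal A$ and $j$ such that $|\mathcal R|>D_{k+j}$ and $|\mathcal R\cap\mathcal N|\le D_j$.*

*Proof.* Almost surely $f$ vanishes at no noise point, and any set of at most $D_j$ noise points imposes independent conditions on $\mathcal P_j$.

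Compute a nontrivial relation $\sum_{x\in\mathcal R}c_x\Phi_{k+j}(x)=0$. For a noise point $x\in\mathcal R$, choose $q\in\mathcal P_j$ that is nonzero at $x$ and vanishes at the other noise points of $\mathcal R$. Applying the relation to $fq$ gives $c_x=0$.

The support of the relation therefore lies in $\mathcal S$. Its image under $\Phi_k$ is dependent, so it has at least $D$ points. By general position, the elements of $\mathcal P_k$ that vanish on it are the scalar multiples of $f$. ∎

For the rest of the section, fix $\gamma>0$ with $(1+\gamma)^n<1+\varepsilon/8$, and put $j=\lceil\gamma k\rceil$. For large $k$,
$$D_j\ge\gamma^nD/2,\qquad D_{k+j+o(k)}\le(1+\varepsilon/8)D.\tag{9}$$

**Theorem 12.** *If $|\mathcal S|\ge(2+\varepsilon)D$ and $k$ is large, then $f$ can be computed from $\mathcal A$ in time $O(D^3)$, with probability at least $1-e^{-D}$.*

*Proof.* Apply Theorem 9 with $\min(\varepsilon,\gamma^n)/2$. It retains at least $(1+\varepsilon/2)D$ signal points and, with the stated probability, at most $D_j$ noise points. Now use (9) and Lemma 11. ∎

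### 5.2 Recovery at the threshold

With only $(1+\varepsilon)D$ signal points, one pass of the sieve may find only about $\varepsilon D$ of them. These points impose linear conditions on the label. We now build models whose total dimension falls by the number of conditions, so that the next pass finds more points.

Put $\ell=\lceil\log k\rceil$, $L=\ell^7$ and $m=\lceil(k+j)/L\rceil$. Fix $\kappa$ and $\tau$, the latter a power of $1/2$.

**Proposition 13.** *Let $k$ be large, let $\mathcal R$ be a set of at most $\Lambda D$ points, and let $V_d$ be the space of polynomials in $\mathcal P_d$ that vanish on $\mathcal R$. In time $\exp(\ell^{O(1)})$ one can compute, for each window, at most $\exp(O(\ell^{4n+2}))$ models on $\exp(\ell^{O(1)})$ pixels with the following property.*

*For every nonzero $p\in V_{mL}$, in all but $\kappa m^n$ windows the set $\{p=0\}\cap W_0$ lies in a local label. The costs sum to at most $\dim V_{mL+O(mL/\ell)}$.*

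*Proof.* Put $\theta=\ell^{-2}$, so that $e^{\theta L}$ eventually exceeds every fixed power of $k$. Normalise $p$ so that $u=L^{-1}\log|p|$ has maximum $0$ on $[0,m]^n$. On this cube define
$$\phi(x)=\max_{y\in[0,m]^n}\big(u(y)-|x-y|/\theta\big).$$
Then $\phi$ is $1/\theta$-Lipschitz, $\phi\ge u$, and $-k^2\le\phi\le0$.

Suppose that $\phi(x)>u(x)+\theta$, and let $y$ attain the maximum. Take a power of two $r$ with $r/2\le\theta^2+|x-y|\le r$. Then $u_r(x)>u(x)+r/(2\theta)$. There are $O(\ell)$ possible values of $r$, so by Lemma 3 such points $x$ have total volume $O(m^n/\ell)$. Hence all but $\kappa m^n$ windows satisfy
$$\operatorname{vol}\{x\in W:u(x)<\phi(x)-\theta\}\le\kappa.\tag{10}$$

*Step 1: the models.* Fix $W$ and put $d_W(x)=\operatorname{dist}(x,W_0)$. Dyadic subdivision cuts $[0,m]^n$ into $O(\ell\theta^{-2n})$ boxes with the following properties. All sides are at least a constant times $\theta^2$, the box containing $x$ has diameter at most $\theta^2(1+d_W(x))/2$, and $W_0$ is a union of boxes.

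A *profile* is a function $\psi$ that is constant on each box, with values in $\frac\theta2\mathbb Z\cap[-k^2,0]$. There are $\exp(O(\ell^{4n+2}))$ profiles. Rounding up the maximum of $\phi$ on each box gives a profile with
$$\phi\le\psi\le\phi+\theta(1+d_W).\tag{11}$$

For each profile, put $\|g\|^2=\int_{[0,m]^n}g^2e^{-2L\psi}$, and let $\|g\|_0^2$ be the same integral over $W_0$. Gaussian elimination gives a decomposition $V_{mL}=F^+\oplus F^-$ such that the quadratic form
$$\|g\|_0^2-e^{-8\theta L}\|g\|^2$$
is positive definite on $F^+$ and nonpositive on $F^-$. Let $F$ be the orthogonal complement of $F^-$ for $\|\cdot\|$, so that $\dim F=\dim F^+$.

Put $\omega=e^{-L(\psi-3\theta)}$. The model consists of the functions in $\omega F$, evaluated at the centres of dyadic pixels of side comparable to $e^{-4\theta L}$. All these models can be computed in the stated time.

*Step 2: approximation.* Take the profile in (11), and let $\Pi$ be the orthogonal projection onto $F$. Since $p-\Pi p\in F^-$ and $|p|\le e^{L\psi}$,
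$$\|p-\Pi p\|_0\le e^{-4\theta L}\|p\|\le e^{-4\theta L}m^{n/2}.$$
On each box, Markov's inequality for polynomials gives $\sup|\nabla g|\le k^{O(1)}\sup|g|$ for $g\in\mathcal P_{mL}$. It follows that $\sup|g|$ is at most $k^{O(1)}$ times the $L^2$ norm of $g$ on the box.

Consequently $|\omega(p-\Pi p)|\le k^{O(1)}e^{-\theta L}\le1/2$ on $W_0$, and $\omega p$ varies by at most $k^{O(1)}e^{-\theta L}\le1/2$ on each pixel. So the model contains an $h$ with $|h-\omega p|\le1$. Within $W_0$, (11) now gives
$$\{p=0\}\subset\{|h|\le1\}\subset\{|\omega p|\le2\}\subset\{u<\phi-\theta\}.$$
When (10) holds, the slab $\{|h|\le1\}$ is a local label, of cost at most $\dim F^+$.

*Step 3: peak polynomials.* We construct fast decreasing polynomials of a familiar kind (compare Ivanov and Totik, 1990). Let $r$ range over the numbers $2^i\tau\le\sqrt n\,m$ with $i\ge0$. By Jackson's theorem, some polynomial $b_r$ of degree $O(m/r)$ is within $1/8$ of
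$$\tfrac18+\tfrac34\max(0,1-d_W/r)$$
on $[0,m]^n$. It takes values in $[0,1]$ there, is at least $3/4$ on $W_0$, and is at most $1/4$ where $d_W\ge r$.

Put $N_r=\lceil80\theta L(1+2r)\rceil$ and
$$q_W(x)=\prod_r\mathbb P\big(\operatorname{Bin}(N_r,b_r(x))\ge N_r/2\big).$$
This is a polynomial of degree $O(\ell\theta Lm)=O(mL/\ell)$. By Hoeffding's inequality, the factor with index $r$ is at least $1-e^{-N_r/8}$ on $W_0$, and at most $e^{-N_r/8}$ where $d_W\ge r$. Using the factor with $r\le d_W<2r$ for the upper bound, we obtain
$$q_W\ge\tfrac12\ \text{ on }W_0,\qquad0\le q_W\le e^{-10\theta L(1+d_W)}\ \text{ on every other core}.\tag{12}$$

*Step 4: total dimension.* Let $F_W^+$ be the space belonging to the profile (11) of $W$. It remains to show that the map
$$\bigoplus_WF_W^+\to V_{mL+O(mL/\ell)},\qquad(g_W)\mapsto\sum_Wq_Wg_W,$$
is injective.

Put $a_W=\|g_We^{-L\phi}\|_{L^2(W_0)}$. In the norms belonging to $W$, we have $a_W\ge\|g_W\|_0\ge e^{-4\theta L}\|g_W\|$. For any other core $W_0'$, (11) and (12) give
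$$\|q_Wg_We^{-L\phi}\|_{L^2(W_0')}\le e^{-9\theta L}\|g_W\|\le e^{-5\theta L}a_W.$$
Suppose that $\sum_Wq_Wg_W=0$, and restrict this identity to the core where $a_W$ takes its largest value $a$. We get $a/2\le m^ne^{-5\theta L}a$. Hence $a=0$, and every $g_W$ vanishes. ∎

**Theorem 14.** *If $|\mathcal S|\ge(1+\varepsilon)D$ and $k$ is large, then $f$ can be computed from $\mathcal A$ in time $\exp((\log D)^{O(1)})$, with probability at least $1-e^{-D}$.*

*Proof.* Put $R=\lceil2/\varepsilon\rceil+1$. Choose $\eta$ with
$$2R\eta<\gamma^n/2,\qquad\frac{2\eta}{1-\eta}+6\eta\le\frac\varepsilon4.$$
Take $\tau,M,K,\kappa$ from Proposition 8, and put $s_0=\lceil\eta D/m^n\rceil$. Since $s_0$ is of order $\ell^{7n}$, Proposition 13 produces at most $2^{s_0}$ models per window for large $k$.

Start with $\mathcal R_0=\varnothing$. For $0\le i<R$, build the models belonging to $\mathcal R_i$ and run Algorithm 1 on $\mathcal A\setminus\mathcal R_i$. Add its output to $\mathcal R_i$ to obtain $\mathcal R_{i+1}$.

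These models depend on the noise, so we use a union bound. Fix a set of data indices and condition on the corresponding points. The remaining noise is independent of the models built from those points, and Proposition 8 applies. There are at most $2^{\Lambda D}$ index sets. Thus, with probability at least $1-2^{\Lambda D+1}e^{-2\Lambda D}\ge1-e^{-D}$, every pass adds at most $2\eta D$ noise points. Assume that this event occurs.

By (9), each $\mathcal R_i$ has fewer than $D_j$ noise points. Some nonzero $q\in\mathcal P_j$ vanishes on them, and then $p=fq\in V_{mL}$ vanishes on all of $\mathcal S$.

Put $a_i=|\mathcal R_i\cap\mathcal S|$. By general position and (9), the total cost in Proposition 13 is at most $(1+\varepsilon/8)D-\min(a_i,D-1)$. Proposition 8, applied to $\mathcal S\setminus\mathcal R_i$, gives
$$|\mathcal S|-a_{i+1}\le(1+\varepsilon/2)D-\min(a_i,D).$$
Hence $a_{i+1}\ge\min(a_i,D)+\varepsilon D/2$, and so $a_R\ge(1+\varepsilon/2)D$. Lemma 11 now recovers $f$ from $\mathcal R_R$.

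It remains to bound the time taken by Algorithm 1. Models of dimension above $2Ms_0$ produce no surprising sets and can be ignored. For each other model, the local labels can be listed by enumerating the cells of an arrangement of $\exp(\ell^{O(1)})$ hyperplanes in dimension $\ell^{O(1)}$. Each $P_s(T)$ is a sum over tuples of at most $Ms_0=\ell^{O(1)}$ pixels, and each maximisation is over at most $2^{Ms_0}$ sets. The total time is $\exp(\ell^{O(1)})$. ∎

## 6 Conclusion

For polynomial features in a fixed dimension, labelled clouds can be told apart from background noise as soon as their size exceeds the number of features by any fixed factor. This holds at every fixed signal-to-noise ratio, and linear time suffices. The reason is Proposition 5: the degrees of freedom of a polynomial can be shared among small windows with almost no loss, and each window can then be examined separately.

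These results are asymptotic. The table in Theorem 9 comes from a compactness argument, and we have not estimated its size or the value of $\delta$. For inexact labels the algorithm returns the labelled points, but not a polynomial. For exact labels, it remains open whether polynomial time suffices when the signal has between $(1+\varepsilon)D$ and $2D$ points.
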